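\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}

\title{The solvability radius and the number of positive definite solutions of the matrix equation $X+A^*\widehat{X}^{-1}A=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $X+A^*\widehat X^{-1}A=Q$, in which $Q$ is positive definite of order $n$, $A$ is a complex $mn\times n$ matrix, and $\widehat X=I_m\otimes X$. Its solvability radius is the infimum of $2\|\Delta A\|+\|\Delta Q\|$ over the perturbations that leave no positive definite solution. For $m=1$ there are at most $2^n$ simple (nondegenerate) positive definite solutions, and the radius is the same in all normalized unitarily invariant norms. We prove three results for every $m\ge2$. First, the largest possible number of simple positive definite solutions is $2^{\Theta(n^2)}$, even for $Q=I$ and arbitrarily small $A$. Second, for $n\ge2$ and almost all solvable equations, the radius in the spectral norm has degree $2^{\Theta(n^2)}$ and full symmetric Galois group over the field of the data, although it is the value of a small semidefinite program. Third, in every other normalized unitarily invariant norm the radius is NP-hard to compute. Under the exponential time hypothesis, the threshold for constant-factor approximation in polynomial time is $\sup_k\|I_k\|$.

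\bigskip
\noindent Keywords: Nonlinear matrix equation; Positive definite solutions; Solvability radius; Algebraic degree; NP-hardness.

\bigskip
\noindent AMS Subject Classification: 15A24; 15A60; 14N15; 68Q17
\end{abstract}

\section{Introduction}

This paper is concerned with the matrix equation
\begin{equation}\label{eq1}
 X+A^*\widehat X^{-1}A=Q,
\end{equation}
where $Q$ is a positive definite matrix of order $n$, $A$ is a complex $mn\times n$ matrix, and $\widehat X=I_m\otimes X$. In terms of the $n\times n$ blocks $A_1,\ldots,A_m$ of $A$, it reads
\[ X+\sum_{i=1}^mA_i^*X^{-1}A_i=Q. \]
We call Eq.~(\ref{eq1}) \emph{solvable} if it has a positive definite solution. In that case it has a maximal one, $X_L$.

The case $m=1$ is well understood \cite{AMT,ERR}. Engwerda et al.\ \cite{ERR} described solvability, and all positive definite solutions, through factorizations of $Q+zA+z^{-1}A^*$. For $Q=I$ the criterion is Ando's theorem on the numerical radius \cite{An}. Perturbation bounds for $X_L$ were given by Xu \cite{Xu}, Sun and Xu \cite{SX}, and Hasanov and Ivanov \cite{HI}.

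The case $m\ge2$ was taken up by Long et al.\ \cite{LHZ} and He and Long \cite{HL}. Duan et al.\ \cite{DLL} and Hasanov \cite{H} derived perturbation bounds. Related extremal problems occur in operator theory, in Lehner's norm formula \cite{Le} and in Popescu's joint numerical radius \cite{Po}.

The main question posed in \cite{H} is how large the perturbations of $A$ and $Q$ may be if the equation is to remain solvable. That paper gives a sufficient condition, by a simple formula valid in any unitarily invariant norm. Its proof has to distinguish $X_L$ from the other positive definite solutions, about which little seems to be known for $m\ge2$.

Here we study the exact answer to this question, which we call the solvability radius, together with the other solutions. For every $m\ge2$ we prove the following.
\begin{enumerate}
\item[(i)] The largest number of simple positive definite solutions is $2^{\Theta(n^2)}$, against $2^n$ for $m=1$. This order is reached with $Q=I$ and $\|A\|$ arbitrarily small (Theorem~\ref{count}).
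\item[(ii)] For $n\ge2$ and almost all solvable data, the radius in the spectral norm has algebraic degree $2^{\Theta(n^2)}$ and full symmetric Galois group (Theorem~\ref{degree}). So, for large $n$, no finite formula in radicals and eigenvalues of matrices of polynomial size gives the radius. The lower bound on the degree is deduced from (i).
\item[(iii)] Unless $\mathrm P=\mathrm{NP}$, the spectral norm is the only normalized unitarily invariant norm in which the radius can be computed to a prescribed accuracy in polynomial time. Under the exponential time hypothesis we find, for every such norm, the threshold for approximation within a constant factor (Theorem~\ref{complexity}).
\end{enumerate}

Several tools come from elsewhere. The Schubert calculation for (i) is of the kind used to count subrepresentations of quivers \cite{DSW}. We reach Eq.~(\ref{eq1}) along the central path \cite{KSH} of a semidefinite complementarity problem; related problems with many solutions were constructed for semidefinite games in \cite{ITT}. The algebraic degree of a generic semidefinite program is known \cite{NRS}, but the program in (ii) is not generic. Galois groups were used to exclude closed formulas in \cite{Ba,BDEG}. The reductions for (iii) start from the problem of finding a rank one matrix in a subspace \cite{BFS,HM}.

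Section~\ref{s2} states the problem and collects elementary facts. The results (i), (ii) and (iii) are proved in Sections~\ref{s3}, \ref{s4} and \ref{s5}. Two examples are given in Section~\ref{s6}, and concluding remarks in Section~\ref{s7}.

We write $\mathcal M^n$ and $\mathcal H^n$ for the complex and the Hermitian matrices of order $n$, and $\ge$, $>$ for the Loewner order. We put $|T|=(T^*T)^{1/2}$. Projectors are orthogonal. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A unitarily invariant norm $\|\cdot\|_U$ is given, for matrices of all sizes, by one symmetric gauge function of the nonzero singular values. It is normalized to agree with $\|\cdot\|$ on matrices of rank one. Let
\[ \varphi_k=\|I_k\|_U,\qquad \varphi_\infty=\sup_k\varphi_k. \]
Then $1\le\varphi_k\le k$, and $\varphi_\infty=1$ only for the spectral norm. ``Generic'' means outside a proper algebraic subset.

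\section{Statement of the problem and preliminaries}\label{s2}

A solution $X$ of Eq.~(\ref{eq1}) is \emph{simple} if the derivative
\[ H\mapsto H-\sum_{i=1}^mA_i^*X^{-1}HX^{-1}A_i \]
is invertible on $\mathcal M^n$. For Hermitian $X$ this is equivalent to invertibility on $\mathcal H^n$. Simple positive definite solutions are isolated, and they persist under small changes of the data.

Let Eq.~(\ref{eq1}) be solvable. For $\Delta Q\in\mathcal H^n$, the perturbed equation is
\begin{equation}\label{eqp}
 X+(A+\Delta A)^*\widehat X^{-1}(A+\Delta A)=Q+\Delta Q.
\end{equation}
We measure perturbations as in \cite{H} and define the \emph{solvability radius}
\[ \delta_U=\inf\big\{2\|\Delta A\|_U+\|\Delta Q\|_U:\ \text{Eq.~(\ref{eqp}) is not solvable}\big\}. \]
For the spectral norm we write $\delta$. In this notation, the spectral norm case of \cite[Theorem 3.2]{H} gives
\begin{equation}\label{has}
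 \delta\ge\frac{\big(1-\|\widehat{X_L^{-1}}A\|\big)^2}{\|X_L^{-1}\|}
 \qquad\text{if }\ \|\widehat{X_L^{-1}}A\|<1.
\end{equation}

We call $X>0$ a \emph{subsolution} for $(A,Q)$ if $X+A^*\widehat X^{-1}A\le Q$, that is, if
\begin{equation}\label{lmi}
 \begin{pmatrix}Q-X&A^*\\A&\widehat X\end{pmatrix}\ge0.
\end{equation}
Condition (\ref{lmi}) is preserved under positive linear combinations of the triples $(X,A,Q)$.

\begin{lem}\label{sub}
\begin{enumerate}
\item[(a)] If $(A,Q)$ has a subsolution $X$, then the iteration
\[ X^{(0)}=Q,\qquad X^{(k+1)}=Q-\sum_iA_i^*(X^{(k)})^{-1}A_i \]
converges to the maximal solution $X_L$, and $X_L\ge X$.
\item[(b)] Suppose that $(A,Q-E)$ has a subsolution and that, for some $R\ge0$,
\[ \begin{pmatrix}E+\Delta Q-R&\Delta A^*\\ \Delta A&\widehat R\end{pmatrix}\ge0. \]
Then Eq.~(\ref{eqp}) is solvable.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} Part (a) is the usual monotonicity argument \cite{ERR,HL}. By induction, $X^{(k)}\ge X^{(k+1)}\ge X$ for every subsolution $X$, and the limit solves the equation. For (b), add $R$ to a subsolution for $(A,Q-E)$ and use (\ref{lmi}) and (a). \hfill$\Box$

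\medskip
The next lemma uses only convexity. Part (a) is a variant of the extremal formulas in \cite{An,Le}. Part (b) is a standard use of the distance to infeasibility, cf.\ \cite{Re}.

\begin{lem}\label{sdp}
Let Eq.~(\ref{eq1}) be solvable.
\begin{enumerate}
\item[(a)] We have $\delta\le\delta_U\le\varphi_n\delta$ and
\begin{equation}\label{sdpf}
 \delta=\max\left\{t:\ \begin{pmatrix}Q-tI-X&A^*\\A&\widehat X\end{pmatrix}\ge0\ \text{ for some }X\in\mathcal H^n\right\}.
\end{equation}
The equation with data $(A,Q-tI)$ is solvable for $t<\delta$ and not solvable for $t>\delta$.
\item[(b)] If $\gamma=2\|\Delta A\|_U+\|\Delta Q\|_U<\delta_U$, then the maximal solution $\tilde X_L$ of Eq.~(\ref{eqp}) satisfies
\[ (1-\gamma/\delta_U)X_L\le\tilde X_L\le(1+\gamma/\delta_U)X_L. \]
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} (a) By compactness, the maximum $t_*$ in (\ref{sdpf}) is attained at some $X\ge0$. For $t<t_*$, the matrix $X+(t_*-t)I$ is a subsolution for $(A,Q-tI)$. For $t>t_*$ there is none. Hence $\delta\le t_*$ and $\delta_U\le\varphi_nt_*$. If $t=2\|\Delta A\|+\|\Delta Q\|<t_*$, then Lemma~\ref{sub}(b) applies with $E=tI$ and $R=\|\Delta A\|I$. So $\delta=t_*$. Finally, $\|\cdot\|\le\|\cdot\|_U$ gives $\delta\le\delta_U$.

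(b) Let $\gamma/\delta_U<s<1$. The data $(A,Q)\pm s^{-1}(\Delta A,\Delta Q)$ have solutions $X_\pm>0$. By (\ref{lmi}) and Lemma~\ref{sub}(a),
\[ (1-s)X_L+sX_+\le\tilde X_L,\qquad \tilde X_L+sX_-\le(1+s)X_L. \]
Drop the terms $sX_\pm$ and let $s\to\gamma/\delta_U$. \hfill$\Box$

\begin{rem}\label{m1}\rm
Let $m=1$ and $\psi(z)=Q+zA+z^{-1}A^*$. By \cite{ERR}, the equation is solvable if and only if $\psi\ge0$ on the unit circle and $\det\psi\not\equiv0$. Hence
\[ \delta_U=\delta=\min_{|z|=1}\lambda_{\min}(\psi(z)) \]
in every norm, because a rank one $\Delta Q$ suffices to destroy positivity. For generic data, $\delta$ is a root of the discriminant of $\det(z\psi(z)-tzI)$ with respect to $z$. This is a nonzero polynomial in $t$ of degree at most $4n^2$.

There are at most $2^n$ simple positive definite solutions. Indeed, after a small perturbation, $\det\psi$ has $2n$ distinct zeros forming $n$ pairs $(z,1/\bar z)$. A solution is then determined by the choice of one zero from each pair \cite{ERR}.
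\end{rem}

\section{The number of positive definite solutions}\label{s3}

Put
\[ N_n=\max\big\{2^n,\ (3/\mathrm e)^{\lfloor n/36\rfloor^2}\big\}. \]
Since $3>\mathrm e$, there is an absolute constant $c_0>0$ such that $N_n\ge2^{c_0n^2}$ for all $n$.

\begin{thm}\label{count}
\begin{enumerate}
\item[(a)] Eq.~(\ref{eq1}) has at most $2^{n^2}$ simple solutions.
\item[(b)] For all $m\ge2$ and $n\ge1$ there is an $mn\times n$ matrix $A$ such that, for every sufficiently small $\mu>0$, the equation
\[ X+\mu A^*\widehat X^{-1}A=I \]
has at least $N_n$ simple positive definite solutions.
\end{enumerate}
\end{thm}

We start from an auxiliary system with many complex solutions. A solution of any square system is called simple if the Jacobian there is nonsingular.

\begin{lem}\label{schub}
For generic $M_{ij}\in\mathcal M^r$, $0\le i,j\le2$, the system
\begin{equation}\label{block}
 \sum_{j=0}^2M_{ij}U_j=ZU_i\quad(i=0,1,2),\qquad U_0=I_r,
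\end{equation}
has at least $(3/\mathrm e)^{r^2}$ simple solutions $(Z,U_1,U_2)\in(\mathcal M^r)^3$.
\end{lem}

\noindent{\bf Proof.} Let $\mathcal J$ be the variety of triples of subspaces
\[ \mathcal W\subset\mathbb C^{2r},\qquad \mathcal K\subset\mathcal W^{\oplus3},\qquad \mathcal K\subset\mathcal L\subset\mathbb C^{6r}, \]
with $\dim\mathcal W=\dim\mathcal K=r$ and $\dim\mathcal L=3r$. It is smooth and irreducible of dimension $r^2+2r^2+6r^2=9r^2$. This is also the dimension of $\mathrm{Gr}(3r,6r)$. We compute the degree $\nu$ of the projection $(\mathcal W,\mathcal K,\mathcal L)\mapsto\mathcal L$.

The subspaces $\mathcal V\in\mathrm{Gr}(3r,6r)$ with $\dim(\mathcal V\cap\mathcal L)\ge r$ form a Schubert variety of codimension $r^2$. Let $\lambda$ be the $r\times r$ square partition. The class of this variety is the Schur polynomial $s_\lambda$ in the Chern roots of the dual tautological bundle \cite[Ch.~14]{Fu}. Its pullback under $\mathcal W\mapsto\mathcal W^{\oplus3}$ is $s_\lambda(\xi,\xi,\xi)$, where $\xi=(\xi_1,\ldots,\xi_r)$ are the Chern roots of $\mathcal W^*$.

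By Kleiman's transversality theorem \cite{Kl}, for generic $\mathcal L$ the integral of this class over $\mathrm{Gr}(r,2r)$ is the number of $\mathcal W$ with $\dim(\mathcal W^{\oplus3}\cap\mathcal L)\ge r$. For each of them the dimension is exactly $r$, since dimension $r+1$ is a condition of codimension $(r+1)^2$. So $\mathcal K$ is determined by $\mathcal W$. Thus $\nu$ is the coefficient of $s_\lambda(\xi)$ in $s_\lambda(\xi,\xi,\xi)$.

Let $\chi$ be the character of the symmetric group $S_{r^2}$ indexed by $\lambda$, and let $\mathrm{cyc}(\sigma)$ be the number of cycles of $\sigma$. Repeating the variables three times multiplies each power sum by $3$. The Frobenius formula \cite[I.7]{Ma} therefore gives
\[ \nu=\frac1{(r^2)!}\sum_{\sigma\in S_{r^2}}\chi(\sigma)^2\,3^{\mathrm{cyc}(\sigma)}
 \ge\frac{3^{r^2}\chi(1)^2}{(r^2)!}. \]
The hook lengths of $\lambda$ have mean $r$, so their product is at most $r^{r^2}$. By the hook formula, $\chi(1)\ge(r^2)!/r^{r^2}$. Hence
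\[ \nu\ge3^{r^2}\frac{(r^2)!}{(r^2)^{r^2}}\ge(3/\mathrm e)^{r^2}. \]

On a dense open subset of $\mathcal J$, the space $\mathcal W$ is the graph of a matrix $Z$, the space $\mathcal L$ is the graph of $(M_{ij})$ after a reordering of coordinates, and
\[ \mathcal K=\big\{(U_ju,ZU_ju)_{j=0,1,2}:\ u\in\mathbb C^r\big\},\qquad U_0=I. \]
There the inclusion $\mathcal K\subset\mathcal L$ is the system (\ref{block}). A generic fibre of the projection lies in this open subset and contains no critical points. So (\ref{block}) has $\nu$ simple solutions. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{count}.} (a) If $X$ is simple, then $Y=X^{-1}$ is an isolated complex solution of the $n^2$ quadratic equations $(Q-A^*\widehat YA)Y=I$. B\'ezout's inequality gives the bound.

(b) To get $2^n$ solutions, take $A_1=\diag(1,\ldots,n)$ and $A_i=0$ for $i>1$. For small $\mu$ there are $2^n$ positive diagonal solutions. The $j$th diagonal entry of $\sqrt\mu X^{-1}A_1$ is $\zeta_j$ or $\zeta_j^{-1}$, with distinct $\zeta_j\in(0,1)$. No product of two of these entries equals $1$, so the solutions are simple.

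For the second bound it suffices to treat $m=2$ and $n=36r$ with some $Q>0$ independent of $\mu$. Indeed, a congruence makes $Q=I$, and padding $A$ with zeros preserves simple solutions. Fix $(M_{ij})$ and the $\nu$ simple solutions given by Lemma~\ref{schub}. We transform (\ref{block}) in three steps. Each step introduces a small parameter and keeps $\nu$ distinct simple solutions, by the implicit function theorem.

For positive definite $x,y$ and a rectangular matrix $G$ of matching size, put
\begin{equation}\label{par}
 \mathbf X(x,G)=\begin{pmatrix}G^*xG&-G^*x\\-xG&x\end{pmatrix},\qquad
 \mathbf Y(y,G)=\begin{pmatrix}y&yG^*\\Gy&GyG^*\end{pmatrix}.
\end{equation}

\emph{Step 1. A Hermitian system.} Let $q=4r$. Take unknowns $y_0\in\mathcal H^r$, $x_0\in\mathcal H^{3r}$, and the block column $G_0$ with blocks $U_1^*,U_2^*,Z$. Put $X_0=\mathbf X(x_0,G_0)$ and $Y_0=\mathbf Y(y_0,G_0)$. If $J_0,\ldots,J_3$ are the $q\times r$ block columns of $I_q$, then
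\[ J_0^*Y_0J_j=y_0U_j,\qquad J_3^*Y_0J_j=Zy_0U_j\qquad(j=0,1,2). \]
Define
\[ \Lambda(Y)=\tfrac12J_0J_0^*YJ_0+\sum_{i=0}^2J_{i+1}\Big(\sum_{j=0}^2M_{ij}J_0^*YJ_j-J_3^*YJ_i\Big). \]
With $\Pi=\diag(\eta I_r,I_{3r})$, consider the square real system
\begin{equation}\label{st1}
 \Pi X_0\Pi+\Lambda(Y_0)J_0^*+J_0\Lambda(Y_0)^*=I_q.
\end{equation}
At $\eta=0$ its two diagonal blocks say that $y_0=I$ and $x_0=I$. Its off-diagonal block is then (\ref{block}). So it has $\nu$ simple solutions with $x_0,y_0>0$, and the same holds for some $\eta>0$, which we fix.

Every term of $\Lambda(Y)$ ends in $YJ_0$, $YJ_1$ or $YJ_2$. Multiplying (\ref{st1}) by $\Pi^{-1}$ on both sides, we therefore obtain
\begin{equation}\label{st1b}
 X_0+\sum_{j=0}^2\big(K_j^*Y_0F_j+F_j^*Y_0K_j\big)=\Pi^{-2}
\end{equation}
with constant matrices $K_j,F_j\in\mathcal M^q$.

\emph{Step 2. Reduction to two positive terms.} Let $E_0,\ldots,E_3$ be the $4q\times q$ block columns of $I_{4q}$. Put
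\[ S=\sum_{j=0}^2E_jE_{j+1}^*,\quad \Theta=S+E_3E_0^*,\quad
 K=\sum_{j=0}^2E_jK_j,\quad F=\sum_{j=0}^2E_jF_j. \]
Here $S$ is nilpotent and $\Theta$ is unitary. Put also
\[ C=\begin{pmatrix}K\\F\end{pmatrix},\qquad D=\begin{pmatrix}\Theta&0\\0&S\end{pmatrix},\qquad
 V=\begin{pmatrix}E_0\\E_0\end{pmatrix}. \]
Take new unknowns $x_1,y_1\in\mathcal H^{4q}$ and $G_1\in\mathcal M^{4q}$, and let $X_1=\mathbf X(x_1,G_1)$, $Y_1=\mathbf Y(y_1,G_1)$. Consider the system
\begin{align}
 X_0+\eps^{-1}C^*Y_1C&=\Pi^{-2}+\eps^{-1}K^*K,\label{st2a}\\
 X_1+D^*Y_1D+\eps VY_0V^*&=I_{8q}.\label{st2b}
\end{align}
Substitute $y_1=I+\eps w$ and $G_1=\eps T$. After the $(1,1)$ and $(2,1)$ blocks of (\ref{st2b}) are divided by $\eps$, the system becomes
\begin{align*}
 X_0+K^*wK+K^*y_1T^*F+F^*Ty_1K+\eps F^*Ty_1T^*F&=\Pi^{-2},\\
 \eps T^*x_1T+\Theta^*w\Theta+E_0Y_0E_0^*&=0,\\
 -x_1T+S^*Ty_1\Theta+E_0Y_0E_0^*&=0,\\
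 x_1+\eps^2S^*Ty_1T^*S+\eps E_0Y_0E_0^*&=I.
\end{align*}
These equations are polynomial in $\eps$. The linear maps $T\mapsto T-S^*T\Theta$ and $w\mapsto\Theta^*w\Theta$ are invertible. So at $\eps=0$ the last three equations have, for each $Y_0$, the unique and simple solution
\[ x_1=I,\qquad T=I_4\otimes Y_0,\qquad w=-E_3Y_0E_3^*. \]
Since $E_3^*K=0$, the first equation then reduces to (\ref{st1b}). Hence, for some $\eps>0$ which we fix, (\ref{st2a})--(\ref{st2b}) has $\nu$ simple solutions with all $x_j,y_j>0$.

Define matrices of order $q+8q=n$ by
\[ A_1=\begin{pmatrix}0&0\\ \eps^{-1/2}C&0\end{pmatrix},\quad
 A_2=\begin{pmatrix}0&\eps^{1/2}V^*\\0&D\end{pmatrix},\quad
 Q=\begin{pmatrix}\Pi^{-2}+\eps^{-1}K^*K&0\\0&I\end{pmatrix}. \]
With $X=\diag(X_0,X_1)$ and $Y=\diag(Y_0,Y_1)$, the system (\ref{st2a})--(\ref{st2b}) reads
\begin{equation}\label{st2}
 X+A_1^*YA_1+A_2^*YA_2=Q.
\end{equation}

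\emph{Step 3. Positive definiteness.} For $j=0,1$, replace $X_j$ and $Y_j$ in (\ref{st2}) by
\[ X_j=\mathbf X(x_j,G_j)+\mu\diag(y_j^{-1},0),\qquad
 Y_j=\mathbf Y(y_j,G_j)+\mu\diag(0,x_j^{-1}). \]
The $\nu$ simple solutions persist for all sufficiently small $\mu>0$. With $L_j=\begin{psmallmatrix}I&0\\G_j&I\end{psmallmatrix}$ we have
\[ X_j=(L_j^*)^{-1}\diag(\mu y_j^{-1},x_j)L_j^{-1},\qquad
 Y_j=L_j\diag(y_j,\mu x_j^{-1})L_j^*. \]
So $Y_j=\mu X_j^{-1}$, and $(x_j,y_j,G_j)\mapsto X_j$ is a diffeomorphism onto the positive definite cone. We obtain $\nu$ distinct positive definite solutions of $X+\mu A^*\widehat X^{-1}A=Q$. At each of them, the derivative is injective on block diagonal Hermitian matrices.

Finally, $A_1$ and $A_2$ have one nonzero block column each. So $A_1^*HA_1+A_2^*HA_2$ is block diagonal for every $H$. Every element of the kernel of the derivative is therefore block diagonal, and the solutions are simple. \hfill$\Box$

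\section{The solvability radius in the spectral norm}\label{s4}

The data $(A,Q)$ depend on $2mn^2+n^2$ real parameters, the real and imaginary parts of their entries. We call the data \emph{general} if these parameters are algebraically independent over $\mathbb Q$. Almost all data are general. Let $\mathbb K$ be the field generated by the parameters over $\mathbb Q(\mathrm i)$.

\begin{thm}\label{degree}
Let $m,n\ge2$. There is an integer $d=d(n,m)$ with
\[ N_n/2\le d\le4^{n^2} \]
such that, for all general solvable data, $\delta$ is algebraic of degree $d$ over $\mathbb K$, and its minimal polynomial has Galois group $S_d$.
\end{thm}

The idea is that, as $Q$ is lowered to $Q-tI$, all the solutions of Theorem~\ref{count} must disappear, and generically at most two disappear at a time.

We use the complex equation
\begin{equation}\label{eqc}
 X+\sum_{i=1}^mB_iX^{-1}A_i=Q,\qquad p=(A,B,Q)\in\mathcal P=(\mathcal M^n)^{2m+1}.
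\end{equation}
The Hermitian data, for which $B_i=A_i^*$ and $Q=Q^*$, are a real form of $\mathcal P$. So no nonzero polynomial vanishes on an open set of them. Let $\pi$ send $(X,A,B)$, with $X$ invertible, to the point $p$ given by (\ref{eqc}). With $C_i=X^{-1}A_i$ and $D_i=B_iX^{-1}$, the derivative of (\ref{eqc}) in $X$ is
\[ J(H)=H-\sum_iD_iHC_i. \]
Let $\mathcal R=\{\det J=0\}$ be the critical set of $\pi$, and let $\mathcal D$ be the closure of $\pi(\mathcal R)$.

\begin{lem}\label{fold}
For $m\ge2$, the set $\mathcal D$ is an irreducible hypersurface. There is a proper algebraic subset $\mathcal D'\subset\mathcal D$ with the following property. For $p\in\mathcal D\setminus\mathcal D'$, Eq.~(\ref{eqc}) has exactly one solution that is not simple. At this solution $\dim\ker J=1$, and in suitable local coordinates $\pi$ is the fold $(u,s)\mapsto(u^2,s)$, $u\in\mathbb C$.
\end{lem}

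\noindent{\bf Proof.} In the coordinates $(X,C,D)$ we have $\mathcal R=GL_n\times\mathcal R_0$, where $\mathcal R_0$ is a hypersurface in $(\mathcal M^n)^{2m}$.

Fix $H$ of rank $k$, $0<k<n$, and consider the map $(C,D)\mapsto\sum_iD_iHC_i$. Its generic value has rank $\min(mk,n)>k$. Its fibres over the matrices of rank $k$ are mutually isomorphic, by left multiplication of the $D_i$ and right multiplication of the $C_i$. These matrices form a variety of dimension $2nk-k^2$. So the fibre over $H$ has dimension at most $2mn^2-1-(2nk-k^2)$.

Now let $H$ vary, up to a scalar factor. It follows that the pairs $(C,D)$ for which $\ker J$ contains a nonzero singular matrix form a set of dimension at most $2mn^2-2$. The same holds for the transposed map $W\mapsto W-\sum_iC_iWD_i$.

The triples $(H,C,D)$ with $H$ invertible and $J(H)=0$ form an affine bundle over the open set where $H$ is invertible and the block column $C$ has rank $n$. They therefore form an irreducible set. Every component of $\mathcal R_0$ has dimension $2mn^2-1$, so $\mathcal R_0$ is the closure of the image of this set. Hence $\mathcal R$ is irreducible. Every two-dimensional space of complex matrices contains a nonzero singular matrix. So at a generic point of $\mathcal R$, the kernels of $J$ and of its transpose are spanned by invertible matrices $H$ and $W$.

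The second derivative of (\ref{eqc}) in the direction $H$, paired with $W$, is
\[ 2\tr\Big(W\sum_iD_iHX^{-1}HC_i\Big)=2\tr(X^{-1}HWH). \]
For fixed $(C,D)$ this is nonzero for generic $X$. By the Morse lemma with parameters, $\pi$ is a fold at such a point. Let $\mathcal R^\circ$ be a dense Zariski open subset of $\mathcal R$ on which all these properties hold. In particular, $\mathcal D$ is an irreducible hypersurface.

Let $\mathcal D'$ be the Zariski closure of the union of four sets: the singular locus of $\mathcal D$, the set $\pi(\mathcal R\setminus\mathcal R^\circ)$, the set $\mathcal D\setminus\pi(\mathcal R)$, and $\mathcal D\cap\{\det A_1=0\}$. The first three have smaller dimension than $\mathcal D$. So does the last, since $\mathcal R$ contains the point with $X=A_1=B_1=I$ and all other blocks zero.

Let $p\in\mathcal D\setminus\mathcal D'$, and let $X$ be a solution that is not simple. The image of the derivative of $\pi$ is the tangent hyperplane of $\mathcal D$ at $p$. Its equation is
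\[ \tr W\Big(\dot Q-\sum_i\dot B_iC_i-\sum_iD_i\dot A_i\Big)=0. \]
So $p$ determines $(W,C_1W)$ up to a common factor. It therefore determines $C_1$ and $X=A_1C_1^{-1}$. \hfill$\Box$

\medskip
Let $f(A,B,Q)$ be an irreducible polynomial defining $\mathcal D$. Since $\mathcal D$ is defined over $\mathbb Q$, we take $f$ with rational coefficients. Let $d$ be its total degree in the entries of $Q$.

Multiplying $X$, $Q$ and all $A_i,B_i$ on the left by an invertible matrix $E$ preserves solutions of (\ref{eqc}) and their simplicity. Hence, with $E$ acting on each block,
\begin{equation}\label{inv}
 f(EA,EB,EQ)=c(E)f(A,B,Q),\qquad c(E)\ne0.
\end{equation}
In particular, the part of $f$ of degree $d$ in $Q$ does not vanish identically at $Q=I$. So
\[ f_p(t)=f(A,B,Q-tI) \]
has degree $d$ for generic $p$. It is irreducible as a polynomial in $(p,t)$, so its roots are generically distinct. Since $\mathcal D'$ has codimension at least two, the line $t\mapsto(A,B,Q-tI)$ misses $\mathcal D'$ for generic $p$.

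\begin{lem}\label{bounds}
For $m\ge2$ we have $N_n/2\le d\le4^{n^2}$.
\end{lem}

\noindent{\bf Proof.} Take Hermitian data $p$ with at least $N_n$ simple positive definite solutions. After a small perturbation, $A_1$ is invertible, $p\notin\mathcal D$, and the line above misses $\mathcal D'$. For $t\ge0$, every positive definite solution for $(A,Q-tI)$ lies in the compact set
\begin{equation}\label{comp}
 A_1Q^{-1}A_1^*\le X\le Q.
\end{equation}
By Lemma~\ref{fold} these solutions are isolated, so their number $\nu(t)$ is finite.

By compactness, the solutions for $t$ near $t_0$ are close to solutions for $t_0$. Near a simple solution there is exactly one, and near a fold there are at most two. So $\nu(t)$ is constant between consecutive real roots of $f_p$, and it changes by at most $2$ across each root. Since $\nu(0)\ge N_n$ and $\nu(t)=0$ for large $t$, we get $d\ge N_n/2$.

For the upper bound let $p$ be generic and put $\Phi(Y)=\sum_iB_iYA_i$. In terms of $Y=X^{-1}$ and $K=YHY$, a solution that is not simple and an element of its kernel are described by
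\[ (Q-tI-\Phi(Y))Y=I,\qquad (Q-tI-\Phi(Y))K=\Phi(K)Y. \]
Add one generic affine equation to normalize $K$. By Lemma~\ref{fold}, the resulting system has exactly $d$ solutions $(t,Y,K)$. It consists of $2n^2$ quadratic equations and one linear equation, so $d\le2^{2n^2}$. \hfill$\Box$

\begin{lem}\label{irr}
For $m,n\ge2$ and generic $(A,B)$, the polynomial $Q\mapsto f(A,B,Q)$ is irreducible of degree $d$.
\end{lem}

\noindent{\bf Proof.} In terms of $Y=X^{-1}$, the determinant of $J$ is
\[ g(Y)=\det\Big(I-\sum_i(YA_i)^T\otimes B_iY\Big), \]
of degree at most $2n^2$. We claim that $g$ is irreducible for generic $(A,B)$. Being irreducible of degree exactly $2n^2$ is a Zariski open condition, so one example suffices.

Take $A_1=I$, $B_1=\diag(1,\ldots,n)$, and all other blocks zero. Then $\deg g=2n^2$. Moreover, $g(X^{-1})=0$ if and only if
\[ Xv=\lambda v,\qquad w^TX=\lambda^{-1}w^TB_1 \]
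for some $\lambda\ne0$ and nonzero vectors $v,w$. These linear conditions on $X$ are compatible exactly when $\sum_j(\lambda^2-j)v_jw_j=0$. They then define an affine space of dimension $(n-1)^2$. The last polynomial is irreducible for $n\ge2$, because it is linear in $w$ with coprime coefficients. So the zero set of $g$ in $GL_n$ is irreducible.

As $g(0)=1$, the determinant does not divide $g$. Hence $g$ is a power of an irreducible polynomial. For $Y=\diag(y_1,\ldots,y_n)$ it equals $\prod_{j,k}(1-ky_jy_k)$, in which the factor $1-y_1$ occurs once. So $g$ is irreducible, and the claim follows.

For generic $(A,B)$, the set $\{Q:f(A,B,Q)=0\}$ is a hypersurface, and its part lying in $\mathcal D'$ has codimension at least two in $\mathcal M^n$. The image of the irreducible set $\{X:g(X^{-1})=0\}$ lies in this hypersurface and contains all its other points. So the hypersurface is irreducible. Finally, $f(A,B,\cdot)$ has no repeated factor, because $f_p$ generically has $d$ distinct roots. \hfill$\Box$

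\medskip
\noindent{\bf Proof of Theorem~\ref{degree}.} We use the uniform position theorem in the following form. If $h$ is an irreducible complex polynomial of degree $d$ in at least two variables, then $h(u-tv)$, as a polynomial in $t$, has Galois group $S_d$ over $\mathbb C(u,v)$. For plane curves see \cite[Ch.~III, \S1]{ACGH}. The general case follows by restriction to a generic plane and Bertini's theorem.

A specialization with distinct roots and the same degree has a Galois group that embeds in the original one. So Lemma~\ref{irr} shows that $f(A,B,Q-tE)$ has group $S_d$ over $\mathbb C(A,B,Q,E)$. By (\ref{inv}), the invertible substitution $(A,B,Q)\mapsto(EA,EB,EQ)$ turns this polynomial into $c(E)f_p(t)$. Hence $f_p$ has group $S_d$ over that field, and so also over the subfield $\mathbb Q(\mathrm i)(A,B,Q)$. For general data, the substitution $B_i=A_i^*$ identifies this subfield with $\mathbb K$.

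It remains to show that $f_p(\delta)=0$. The block $A_1$ is invertible. By Lemma~\ref{sdp}(a) and the compactness of (\ref{comp}), the data $(A,Q-\delta I)$ have a positive definite solution. It is not simple, since otherwise it would persist for some $t>\delta$. So $f_p(\delta)=0$. Lemma~\ref{bounds} gives the bounds on $d$. \hfill$\Box$

\begin{cor}\label{noform}
Let $m\ge2$, $n\ge4$, and let the data be general and solvable. Then $\delta$ cannot be obtained from $\mathbb K$ by finitely many arithmetic operations, complex conjugations, radicals, and exact computations of eigenvalues of matrices of order less than $d$.
\end{cor}

\noindent{\bf Proof.} Here $d\ge2^{n-1}\ge8$. Since $\mathbb K$ is closed under conjugation, every number so obtained lies in a tower of fields over $\mathbb K$ in which each step either has degree less than $d$ or is an abelian extension. (Adjoin roots of unity before taking a radical.)

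At each step, the Galois group of $f_p$ is replaced by a subgroup of index less than $d$, or by a normal subgroup with abelian quotient. The alternating group of degree $d$ is perfect and has no proper subgroup of index less than $d$. So it is contained in the Galois group at every step, and $f_p$ remains irreducible. \hfill$\Box$

\section{The solvability radius in the other norms}\label{s5}

Let $\alpha\ge1$. An \emph{$\alpha$-estimator} is an algorithm that receives solvable data with entries in $\mathbb Q(\mathrm i)$ and a rational $\tau>0$, and returns a number in $[\delta_U/\alpha-\tau,\ \delta_U]$. Like (\ref{has}), it gives a radius within which solvability is guaranteed. The exponential time hypothesis (ETH) implies that 3-SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ \cite{IPZ}.

\begin{thm}\label{complexity}
Fix $m\ge2$ and a normalized unitarily invariant norm.
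\begin{enumerate}
\item[(a)] If $\varphi_\infty<\infty$, there is a polynomial time $\varphi_\infty$-estimator. In particular, the spectral norm has a polynomial time $1$-estimator.
\item[(b)] For every other norm, there is no polynomial time $1$-estimator unless $\mathrm P=\mathrm{NP}$.
\item[(c)] Under ETH, there is no polynomial time $\alpha$-estimator for any constant $\alpha<\varphi_\infty$.
\end{enumerate}
\end{thm}

Thus, under ETH, the best factor for the Ky Fan $k$-norm is exactly $k$, and no constant factor is possible for the Frobenius norm or the trace norm.

Both lower bounds follow from one construction. Let $V_1,\ldots,V_c$ be $b\times a$ matrices, and put
\[ \Psi(E)=\sum_{l=1}^cV_l^*EV_l,\qquad
 \beta_j=\max\{\|\Psi(P)\|:\ P\text{ a projector of rank}\le j\}. \]

\begin{lem}\label{red}
Let $m,k\ge2$, let $\eta\in(0,1)$ be rational, and let the $V_l$ have entries in $\mathbb Q(\mathrm i)$ and satisfy $\Psi(I)\le I$. Put
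\[ \eps=\Big(\frac\eta{8k^2c}\Big)^2,\qquad \theta=\frac1{\varphi_k},\qquad
 \omega=\theta+(1-\theta)\frac{\beta_{k-1}+\beta_{m(k-1)}}2. \]
One can construct in polynomial time solvable data, with entries in $\mathbb Q(\mathrm i)$, such that
\[ \frac{(1-\eta)\eps}\omega\le\delta_U\le\frac{\eps\varphi_j}{\beta_j}
 \qquad\text{for every $j$ with }\beta_j>0. \]
The lower bound holds also when all $\beta_j$ vanish.
\end{lem}

\noindent{\bf Proof.} We use $c$ diagonal blocks of order $b$ and a last block of order $a$. Let $A_1^\circ$ have the blocks $V_l$ in positions $(l,c+1)$. Let $A_2^\circ$ have identity blocks in positions $(l-1,l)$, $2\le l\le c$. All other blocks, and all $A_i^\circ$ with $i>2$, are zero. Put
\[ Q^\circ=\diag(I,2I,\ldots,2I,\Psi(I)+\eps I). \]
For block diagonal $X$, the equation with data $(A^\circ,Q^\circ)$ is
\begin{equation}\label{chain}
\begin{gathered}
 X_1=I,\qquad X_l+X_{l-1}^{-1}=2I\quad(2\le l\le c),\\
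 X_{c+1}+\sum_{l=1}^cV_l^*X_l^{-1}V_l=\Psi(I)+\eps I.
\end{gathered}
\end{equation}
It has the solution $\diag(I,\ldots,I,\eps I)$. The required data are
\[ A_i=GA_i^\circ G,\qquad Q=GQ^\circ G,\qquad G=\diag(I,\eps^{-1}I,\ldots,\eps^{-1}I). \]
Solutions and subsolutions of the two equations correspond under $X\mapsto GXG$.

\emph{Upper bound.} Let $P$ attain $\beta_j$, and let $t=\eps/\beta_j$. Take $\Delta A=0$ and $\Delta Q=\diag(-tP,0,\ldots,0)$. This changes the first equation of (\ref{chain}) to $X_1=I-tP$. If the perturbed equation were solvable, its maximal solution would be block diagonal, by Lemma~\ref{sub}(a). Since $X^{-1}\ge2I-X$ for $X>0$, induction gives $X_l^{-1}\ge I+tP$ for $l\le c$. Then $X_{c+1}\le\eps I-t\Psi(P)$, which contradicts $X_{c+1}>0$. So $\delta_U\le t\varphi_j$.

\emph{Lower bound.} Let $\gamma=2\|\Delta A\|_U+\|\Delta Q\|_U<(1-\eta)\eps/\omega$. Since $\omega\ge1/k$, we have $\gamma\le k\eps$.

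The first singular value of a matrix $T$ is at most $\|T\|_U$, and the $k$th is at most $\theta\|T\|_U$. Hence
\begin{equation}\label{split}
 |T|\le\|T\|_U\big(\theta I+(1-\theta)P_T\big)
\end{equation}
for a projector $P_T$ of rank at most $k-1$. For $T=\Delta A^*$, split the vectors of a basis of the range of $P_T$ into $m$ blocks each. Let $P'$ be the projector onto the span of these blocks. Then $P_T\le\widehat{P'}$, and $P'$ has rank at most $m(k-1)$. Put
\[ R=\|\Delta A\|_U\big(\theta I+(1-\theta)P'\big),\qquad E=|\Delta Q|+|\Delta A|+R. \]
We have $\widehat R\ge|\Delta A^*|$ and $\begin{psmallmatrix}|\Delta A|&\Delta A^*\\ \Delta A&|\Delta A^*|\end{psmallmatrix}\ge0$. By Lemma~\ref{sub}(b), it suffices to find a subsolution for $(A,Q-E)$.

Clearly $0\le E\le\gamma I$. Let $E_{11}$ be the first diagonal block of $E$. A diagonal block of a projector is bounded above by a projector of no larger rank. So (\ref{split}) gives
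\begin{align*}
 \|\Psi(E_{11})\|&\le\theta\gamma+(1-\theta)\big[(\|\Delta Q\|_U+\|\Delta A\|_U)\beta_{k-1}+\|\Delta A\|_U\beta_{m(k-1)}\big]\\
 &\le\gamma\omega\le(1-\eta)\eps.
\end{align*}
Put $\kappa=\eps^{3/2}$. The choice of $\eps$ gives $8k^2\eps^2\le\kappa$ and $(2c+2)\kappa\le\eta\eps$. In particular $(\eps+\eps^2)\gamma\le\kappa$, so
\[ G^{-1}EG^{-1}\le\diag(E_{11},0,\ldots,0)+\kappa I. \]
Take $X_{c+1}=\kappa I$ and
\[ X_l=I-T_l,\qquad T_l=E_{11}+(2l-1)\kappa I\qquad(1\le l\le c). \]
Since $\|T_l\|\le2k\eps\le\frac12$, we have
\[ X_l^{-1}\le I+T_l+2T_l^2\le I+E_{11}+2l\kappa I. \]
Therefore $X_1=I-E_{11}-\kappa I$, $\ X_l+X_{l-1}^{-1}\le(2-\kappa)I$ for $2\le l\le c$, and
\[ X_{c+1}+\sum_lV_l^*X_l^{-1}V_l\le\Psi(I)+\big((1-\eta)\eps+(2c+1)\kappa\big)I\le\Psi(I)+(\eps-\kappa)I. \]
So $\diag(X_1,\ldots,X_{c+1})$ is a subsolution for $(A^\circ,Q^\circ-G^{-1}EG^{-1})$, as required. \hfill$\Box$

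\medskip
For a matrix $0\le M\le I$ on $\mathbb C^b\otimes\mathbb C^b$, take $V_l=(I_b\otimes e_l^T)M$, where $e_1,\ldots,e_b$ are the unit vectors. Then $\Psi(E)=M(E\otimes I)M$, so $\Psi(I)\le I$ and
\begin{equation}\label{beta}
 \beta_1=\max\big\{\|M(x\otimes y)\|^2:\ \|x\|=\|y\|=1\big\}.
\end{equation}

For part (c) we need the two-prover protocol for 3-SAT of Harrow and Montanaro. We state it for the acceptance matrix of the verifier, with its entries rounded.

\begin{thm}{\rm\cite{HM}}\label{HMt}
Fix $\eta\in(0,1)$. From a 3-SAT formula with $\ell$ clauses one can compute, in time $2^{\sqrt\ell\,(\log\ell)^{O(1)}}$, a matrix $0\le M\le I$ on $\mathbb C^b\otimes\mathbb C^b$ with entries in $\mathbb Q(\mathrm i)$ and the following property. The maximum of $(x\otimes y)^*M(x\otimes y)$ over unit vectors $x,y$ is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.
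\end{thm}

\noindent{\bf Proof of Theorem~\ref{complexity}.} (a) Add the constraint $t\ge-\|A\|_F^2-3$ to (\ref{sdpf}). The feasible set is then contained in a ball, and it contains a ball centred at $X=I$, $t=-\|A\|_F^2-2$. Both radii have polynomial bit size. So the ellipsoid method \cite{GLS} finds a number in $[\delta-\tau,\delta]$ in polynomial time. By Lemma~\ref{sdp}(a), $\delta_U/\varphi_\infty\le\delta\le\delta_U$.

(b) Let $\Gamma$ be a nonnegative integer matrix with $b$ columns and all row sums equal to $4$. It is NP-hard to decide whether $\Gamma\sigma=0$ for some $\sigma\in\{-1,1\}^b$. Indeed, positive 1-in-3-SAT is NP-complete \cite{Sc}, and its clauses can be written as $\sigma_h+\sigma_i+\sigma_j+\sigma_b=0$ with one extra variable $\sigma_b$.

Identify $\mathbb C^b\otimes\mathbb C^b$ with $\mathcal M^b$, and let $M$ be the rational projector onto
\[ \mathcal S=\{W\in\mathcal M^b:\ W=W^T,\ W_{11}=\cdots=W_{bb},\ \Gamma W=0\}. \]
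By (\ref{beta}), $\beta_1=\max\{\|W\|^2:W\in\mathcal S,\ \|W\|_F\le1\}$. If $\Gamma\sigma=0$, then $W=\sigma\sigma^T/b$ shows that $\beta_1=1$.

Conversely, suppose that $\beta_1\ge1-(10b)^{-2}$, and let $W$ attain the maximum. The Takagi factorization gives a vector $x$ in the range of $W$ with $\|x\|^2=\|W\|$ and $\|W-xx^T\|_F\le(10b)^{-1}$. In particular $\Gamma x=0$. If $w$ is the common diagonal entry of $W$, then $|x_j^2-w|\le(10b)^{-1}$ for all $j$. Since some $|x_j|^2$ is at least $0.9/b$, we get $|w|\ge0.8/b$. Choose signs $\sigma_j$ with $|x_j/\sqrt w+\sigma_j|\ge1$. Then $|x_j/\sqrt w-\sigma_j|\le1/8$. So the integer vector $\Gamma\sigma$ has entries of modulus at most $1/2$, and $\Gamma\sigma=0$.

Let $k$ be the least index with $\varphi_k>1$. For $E$ of order $(k-1)b$, with diagonal blocks $E_{ss}$, put
\[ \Psi'(E)=\frac1{k-1}\sum_{s=1}^{k-1}\Psi(E_{ss}). \]
This map has the form required in Lemma~\ref{red}: list each matrix $(k-1)^{-1}e_s\otimes V_l$ exactly $k-1$ times. With $\rho_z=\sum_lV_lzz^*V_l^*$ we have
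\[ z^*\Psi'(P)z=\frac{\tr P(I_{k-1}\otimes\rho_z)}{k-1}. \]
The maximum over projectors of rank at most $k-1$ is $\|\rho_z\|$. So the number $\beta_{k-1}$ of $\Psi'$ equals the number $\beta_1$ of $\Psi$.

Apply Lemma~\ref{red} to $\Psi'$, with $\eta\le(1-\theta)/(400b^2)$ the reciprocal of an integer of size $O(b^2)$. If a sign vector exists, then $\delta_U\le\eps\varphi_{k-1}=\eps$. If none exists, then $\omega\le1-2\eta$, and $\delta_U\ge(1+\eta)\eps$. A $1$-estimator with $\tau=\eta\eps/2$ distinguishes the two cases.

(c) Choose $k$ with $\varphi_k>\alpha$, and apply Lemma~\ref{red} to the matrix of Theorem~\ref{HMt}. If the formula is satisfiable, (\ref{beta}) gives $\beta_1\ge(1-\eta)^2$. Otherwise $M^2\le M$ gives $\beta_1\le\eta$, and so $\beta_j\le j\eta$. In the two cases, respectively,
\[ \delta_U\le\frac\eps{(1-\eta)^2},\qquad \delta_U\ge\frac{(1-\eta)\eps}{\varphi_k^{-1}+mk\eta}. \]
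For a sufficiently small fixed $\eta$, the ratio of these bounds exceeds $\alpha$. An $\alpha$-estimator, with $\tau$ a small fixed multiple of $\eps$, then decides satisfiability. If it runs in polynomial time, the total time is $2^{o(\ell)}$, contrary to ETH. \hfill$\Box$

\section{Examples}\label{s6}

Both examples are solved in closed form. The first shows that the bound $2^n$ can fail already for $n=2$.

\begin{exam}\rm
Let $n=2$, $m=3$ and $Q=I$. Put
\[ P_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad P_2=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\quad
 P_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}, \]
and take $A_1=0.3I$, $A_2=0.2P_1$, $A_3=0.1P_3$. Then $\|A\|=\sqrt{0.14}<\frac12$. For $X=x_0I+\sum_jx_jP_j$, Eq.~(\ref{eq1}) becomes
\[ x_0\Big(1+\frac{0.14}{\det X}\Big)=1,\qquad x_j\Big(1-\frac{\lambda_j}{\det X}\Big)=0\quad(j=1,2,3), \]
with $(\lambda_1,\lambda_2,\lambda_3)=(0.12,\,0.04,\,0.06)$. There are eight positive definite solutions, all simple:
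\[ \frac{5\pm\sqrt{11}}{10}I,\quad \frac6{13}I\pm\frac{\sqrt{393}}{65}P_1,\quad
 \frac29I\pm\frac{\sqrt{19}}{45}P_2,\quad \frac3{10}I\pm\frac{\sqrt3}{10}P_3. \]
The bound (\ref{has}) gives $\delta\ge1-2\sqrt{0.14}$. Taking the trace of the equation with right-hand side $(1-t)I$ shows that equality holds.
\end{exam}

The second example shows that (\ref{has}) can also be far from the radius.

\begin{exam}\rm
Let $Q=I_2$ and $A_1=\begin{psmallmatrix}0&a\\0&0\end{psmallmatrix}$ with $0<a<1$, and let the other $A_i$ be zero. Then $X_L=\diag(1,1-a^2)$. By (\ref{sdpf}) and Remark~\ref{m1}, $\delta=1-a$, while (\ref{has}) gives $(1-a)^3(1+a)$. For $a=0.99$ these numbers are $10^{-2}$ and $1.99\times10^{-6}$. Lemma~\ref{sdp}(b) applies to all perturbations of size less than $\delta$.
\end{exam}

\section{Concluding remarks}\label{s7}

For $m\ge2$, the main question of \cite{H} has an efficiently computable answer in the spectral norm, namely the program (\ref{sdpf}). By Corollary~\ref{noform}, for large $n$ this program cannot be replaced by a finite formula in radicals and eigenvalues of matrices of polynomial size. In all other normalized unitarily invariant norms, computing the answer is NP-hard.

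We have not optimized the constants in Theorem~\ref{count}, and the second term of $N_n$ exceeds $2^n$ only for large $n$. The sharp coefficient of $n^2$ in the exponent and the exact value of $d(n,m)$ remain open. The hard instances of Section~\ref{s5} have $Q\ne I$, and normalizing $Q$ changes the norm of the perturbations. Our proof therefore does not decide whether Theorem~\ref{complexity} remains true under the restriction $Q=I$.

\end{document}
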